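\documentclass{amsart}
\usepackage{amssymb,bm,hyperref}

\newcommand{\norm}[1]{\|{#1}\|_2}
\newcommand{\normf}[1]{\|{#1}\|_F}
\newcommand{\normone}[1]{\|{#1}\|_1}
\newcommand{\normn}[1]{\|{#1}\|_*}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\va}{{\bm a}}
\newcommand{\vd}{{\bm d}}
\newcommand{\vf}{{\bm f}}
\newcommand{\vu}{{\bm u}}
\newcommand{\vv}{{\bm v}}
\newcommand{\vw}{{\bm w}}
\newcommand{\vx}{{\bm x}}
\newcommand{\vy}{{\bm y}}
\newcommand{\vphi}{{\bm\phi}}
\newcommand{\vmu}{{\bm\mu}}
\newcommand{\vxi}{{\bm\xi}}
\newcommand{\mI}{{\bm I}}
\newcommand{\mN}{{\bm N}}
\newcommand{\mP}{{\bm P}}
\newcommand{\mU}{{\bm U}}
\newcommand{\mV}{{\bm V}}
\newcommand{\mW}{{\bm W}}
\newcommand{\mX}{{\bm X}}
\newcommand{\mZ}{{\bm Z}}
\newcommand{\tW}{\widetilde{\bm W}}
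\newcommand{\tZ}{\widetilde{\bm Z}}
\newcommand{\tu}{\widetilde{\bm u}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[PhaseLift from partially observed CDP]{Optimal Recovery Performance of PhaseLift from Partially Observed Coded Diffraction Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
PhaseLift is a convex program that recovers a signal $\vx_0\in\C^n$ from its coded diffraction patterns (CDP). Existing guarantees use all $n$ frequencies of each pattern, hence at least of order $n\log n$ intensities, and their error bounds exceed the one conjectured by Soltanolkotabi. In this paper, the patterns are observed only on an arbitrary set of $K$ frequencies. We prove that $L\ge C(n/K+\log n)$ random masks suffice for PhaseLift to recover all signals simultaneously, with error $O(\norm{\vw}/\sqrt{KL})$ under adversarial noise $\vw$. Both the number of masks and the error are of optimal order for every frequency set. In particular, any $\lceil n/\log n\rceil$ frequencies of $O(\log n)$ patterns, that is, $O(n)$ intensities in total, perform as well as Gaussian measurements. The special case $K=n$ is Soltanolkotabi's conjecture. We also treat outliers and matrices of approximate rank $r$.
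\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem setup}
Let $\vx_0\in\C^n$, $n\ge2$, be an unknown signal. In the \emph{coded diffraction pattern} (CDP) model \cite{CLS,GKK}, the signal is modulated by known masks $\vd_1,\dots,\vd_L\in\C^n$, and a detector records the Fourier intensities of each modulated copy. Because of a finite aperture, a beamstop or dead pixels, a detector may see only part of the spectrum. We therefore fix an arbitrary set $\Omega\subset\{1,\dots,n\}$ of $K\ge1$ frequencies and consider the $m:=KL$ measurements
\[
y_{k,l}=|\va_{k,l}^*\vx_0|^2+w_{k,l},\qquad \va_{k,l}:=\diag(\vd_l)\vf_k,\qquad k\in\Omega,\ 1\le l\le L.
\]
Here, $\vf_k^*$ is the $k$th row of the discrete Fourier transform (DFT) matrix, with entries of modulus one, and $\vw=\{w_{k,l}\}\in\R^m$ is noise. The usual CDP model is the case $K=n$.

For a Hermitian matrix $\mX$, put $\A(\mX)=\{\va_{k,l}^*\mX\va_{k,l}\}_{k,l}\in\R^m$. Then $\vy=\A(\mX_0)+\vw$ with $\mX_0=\vx_0\vx_0^*$. Given a bound $\norm{\vw}\le\tau$, \emph{PhaseLift} estimates $\mX_0$ by solving
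\begin{equation}\label{eq:PL}
\min_{\mX\succeq\bm0}\ \tr(\mX)\quad\text{subject to}\quad\norm{\A(\mX)-\vy}\le\tau .
\end{equation}
The question studied here is the following.

\emph{For a given set $\Omega$, how many masks does \eqref{eq:PL} need in order to be as accurate as it is for Gaussian measurements?}

\subsection{Motivation}
The results recalled in this subsection concern $K=n$ and a signal that is fixed before the masks are drawn. Without noise, Cand\`es, Li and Soltanolkotabi \cite{CLS} proved exact recovery from $O(\log^4n)$ random masks. Gross, Krahmer and Kueng \cite{GKK} lowered this to $O(\log^2n)$. G.~Huang and Li \cite{HL} recently reached the optimal order $O(\log n)$ and asked for a guarantee that covers all signals at once.

For noisy data, Soltanolkotabi \cite[p.~173]{Sol} conjectured the bound
\begin{equation}\label{eq:conj}
\normf{\hat\mX-\mX_0}\le C\norm{\vw}/\sqrt m
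\end{equation}
for the PhaseLift estimate $\hat\mX$. M.~Huang, Wen and Zhang \cite[Theorem~1.2]{HWZ}, whose work is the starting point of this paper, showed that for $L\ge C\log^2n$ the solution of \eqref{eq:PL} obeys
\begin{equation}\label{eq:HWZ}
\normf{\hat\mX-\mX_0}\le\norm{\vx_0}\min\Big\{2\norm{\vx_0},\ C\Big(\frac{\tau\log n}{\sqrt{nL}}\Big)^{1/2}\Big\}.
\end{equation}
Cai, Jin, Wu and Xia \cite[Corollary~3]{CJWX} then obtained, for $L$ of order $\log n$, a bound that is linear in the noise:
\begin{equation}\label{eq:CJWX}
\normf{\hat\mX-\mX_0}\le C\log^2(2n)\,\frac{\tau}{\sqrt{nL}}.
\end{equation}

Gaussian measurements do better in three respects \cite{CL}. The error carries no logarithm, one draw works for all signals, and $m=O(n)$ measurements are enough. The last property is impossible for complete patterns, because of order $\log n$ masks are necessary. It can only be reached by recording fewer frequencies. Matrix concentration applied mask by mask does not achieve this. Each mask contributes a matrix $K^{-1}\sum_{k\in\Omega}\va_{k,l}\va_{k,l}^*$ of norm about $n/K$, so the matrix Chernoff inequality asks for about $(n/K)\log n$ masks, and $m$ is again of order $n\log n$. We show that the product $(n/K)\log n$ can be replaced by the sum $n/K+\log n$, and we obtain all three properties together.

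\subsection{Related work}
\subsubsection{Phase retrieval based on random measurements}
PhaseLift was analyzed for Gaussian vectors in \cite{CSV}. Cand\`es and Li \cite{CL} proved the uniform error bound $C\normone{\vw}/m$ with $m=O(n)$ for the program
\begin{equation}\label{eq:LAD}
\min_{\mX\succeq\bm0}\ \normone{\A(\mX)-\vy},
\end{equation}
and Hand \cite{Hand} showed that this program tolerates a constant fraction of outliers. Krahmer and St\"oger \cite{KS} treated vectors with independent sub-Gaussian entries, which covers the case $K=1$ of our model. For low-rank matrices, Chen, Chi and Goldsmith \cite{CCG} used $\ell_1$ bounds on the measurement map, and Kabanava, Kueng, Rauhut and Terstiege \cite{KKRT} combined a null space property with positivity. Our deterministic arguments follow these works. Their probabilistic arguments require independent measurement vectors.

\subsubsection{Phase retrieval from structured measurements}
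The CDP results in \cite{CLS,GKK,HL,HWZ,CJWX} rest on a dual certificate built for one signal by the golfing scheme. The paper \cite{CJWX} adds a uniform bound for small sets of rows, to which Lemma~\ref{le:linear}(iii) below is related. Limited resolution has been considered in other settings, including one-bit patterns \cite{Mro} and sparse signals with specially designed masks \cite{SJH}.

\subsection{Our contributions}
We use the same random masks as \cite{HWZ,CJWX}. The octanary masks of \cite{CLS} are an example.

\begin{assumption}\label{as:mask}
The entries $d_l(j)$ are independent copies of a symmetric complex random variable $d$ with
\[
\E d=\E d^2=0,\qquad \E|d|^2=\nu>0,\qquad \E|d|^4=2\nu^2,\qquad |d|\le M.
\]
\end{assumption}

Unless stated otherwise, all constants are positive and depend only on $M$ and $\nu$. In particular, they do not depend on $\Omega$. The main result is the following.

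\begin{theorem}\label{th:main}
Let $\Omega$ be any set of $K$ frequencies. Suppose that the masks satisfy Assumption~\ref{as:mask} and that
\begin{equation}\label{eq:L}
L\ge C_0\Big(\frac nK+\log n\Big).
\end{equation}
Then the following holds with probability at least $1-e^{-c_0L}$. For all $\vx_0\in\C^n$, $\tau\ge0$ and $\vw\in\R^m$ with $\norm{\vw}\le\tau$, every solution $\hat\mX$ of \eqref{eq:PL} with $\vy=\A(\mX_0)+\vw$ and $\mX_0=\vx_0\vx_0^*$ satisfies
\begin{equation}\label{eq:main}
\normf{\hat\mX-\mX_0}\le\normn{\hat\mX-\mX_0}\le\min\Big\{2\norm{\vx_0}^2,\ \frac{C\tau}{\sqrt{KL}}\Big\}.
\end{equation}
The bound $C\tau/\sqrt{KL}$ holds for every feasible point of \eqref{eq:PL}.
\end{theorem}

\begin{remark}
Condition \eqref{eq:L} reads $m\ge C_0(n+K\log n)$. Thus $O(n)$ intensities suffice whenever $K=O(n/\log n)$. For $K=\lceil n/\log n\rceil$, the number of intensities and the number of masks both have the smallest possible order. The set $\Omega$ need not be random or well spread. It may consist of the $K$ lowest frequencies.
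\end{remark}

\begin{remark}
For $K=n$, Theorem~\ref{th:main} removes the factor $\log^2(2n)$ from \eqref{eq:CJWX} and is uniform in the signal. Since a minimum is at most a geometric mean, it also gives \eqref{eq:HWZ} without the logarithm, from $O(\log n)$ masks. A minimizer of $\norm{\A(\mX)-\vy}$ over $\mX\succeq\bm0$ is feasible for $\tau=\norm{\vw}$, so \eqref{eq:conj} holds for this tuning-free program as well.
\end{remark}

Theorem~\ref{th:main} follows from the case $r=1$ of the next result. For $\mX_0\succeq\bm0$, let $e_r(\mX_0)$ be the sum of all its eigenvalues except the $r$ largest.

\begin{theorem}\label{th:rank}
Let $\Omega$ be any set of $K$ frequencies and let $1\le r\le n$. Suppose that the masks satisfy Assumption~\ref{as:mask} and that $L\ge C_0r(rn/K+\log n)$. With probability at least $1-e^{-c_0L/r}$, all $\mX,\mX_0\succeq\bm0$ satisfy
\[
\normf{\mX-\mX_0}+\frac{\normn{\mX-\mX_0}}{\sqrt r}\le C\Big(\frac{\normone{\A(\mX-\mX_0)}}{m}+\frac{e_r(\mX_0)}{\sqrt r}\Big).
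\]
\end{theorem}

Under \eqref{eq:L}, a constant fraction of the data may even be corrupted arbitrarily.

\begin{theorem}\label{th:outlier}
Under the hypotheses of Theorem~\ref{th:main}, the following holds with probability at least $1-e^{-c_0L}$. For all $\vx_0\in\C^n$ and $\vw\in\R^m$, every solution $\hat\mX$ of \eqref{eq:LAD} satisfies
\[
\normn{\hat\mX-\vx_0\vx_0^*}\le\frac Cm\,\min_{|T|\le cm}\ \sum_{(k,l)\notin T}|w_{k,l}|.
\]
\end{theorem}

Finally, neither \eqref{eq:main} nor \eqref{eq:L} can be improved beyond constants.

\begin{theorem}\label{th:lower}
Let $\Omega$ be any set of $K$ frequencies.
\begin{itemize}
\item[(i)] Fix $\vx_0$ and let the masks satisfy Assumption~\ref{as:mask}. With probability at least $1-C/L$, for every $\tau\ge0$, every solution of \eqref{eq:PL} with $\vy=\A(\vx_0\vx_0^*)$ obeys
\[
\normf{\hat\mX-\vx_0\vx_0^*}\ge\min\Big\{\norm{\vx_0}^2,\ \frac{\tau}{2\nu\sqrt{KL}}\Big\}.
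\]
\item[(ii)] Take any masks with entries of modulus at most $M$, and let $1\le r\le n$ and $B>0$. Suppose that for every $\tau>0$ some estimator recovers every $\mX_0\succeq\bm0$ of rank at most $r$ from $\A(\mX_0)+\vw$ with Frobenius error at most $B\tau/\sqrt m$, whenever $\norm{\vw}\le\tau$. Then
\[
L\ge c\,r\Big(\frac nK+\log\frac nr\Big),
\]
where $c>0$ depends only on $BM^2$.
\end{itemize}
\end{theorem}

\begin{remark}
Part (i) removes a factor $\sqrt{\log n}$ from the lower bound in \cite[Theorem~1.5]{HWZ} and holds at every noise level. By part (ii), the number of masks in Theorem~\ref{th:rank} is optimal when $r$ is bounded or $r\le(K/n)\log n$. For complete patterns, the optimal number is therefore of order $r\log n$ for all $r\le\log n$. For larger ranks our bounds may differ by a factor of up to order $r$.
\end{remark}

The proof uses no dual certificate. We condition on the event that some matrix violates the desired lower bound on $\A$, and approximate that matrix by one with a short description. The description is disclosed in stages, and the masks are exposed coordinate by coordinate in between. An entropy estimate shows that, on average, the exposed entries almost keep their original law. Each measurement is then close to a martingale, and a lower bound for martingales gives a contradiction.

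Several ingredients are borrowed. Combining the entropy chain rule with Pinsker's inequality goes back to Marton \cite{Mar}. Bounding the bias of a data-dependent choice by its information content is the idea of \cite{RZ}, and multiscale codes for suprema of processes are studied in \cite{CR}, following Maurer. We also use Maurey's empirical method \cite{Pis}, matching pursuit \cite{MZ} and Burkholder's inequalities \cite{Bur}. The step that produces the sum in \eqref{eq:L} is Lemma~\ref{le:code}, which adapts the order of exposure to $\Omega$.

\subsection{Notations}
We write $\norm{\cdot}$ for the Euclidean or operator norm, and $\normf{\cdot}$, $\normn{\cdot}$ for the Frobenius and nuclear norms. The $j$th row of a matrix $\mW$ is $\mW_j$. A Hermitian matrix $\mZ$ has positive and negative parts $\mZ_\pm\succeq\bm0$, and $|\mZ|=\mZ_++\mZ_-$. The average over the measurements is
\[
\Av g_{k,l}:=\frac1m\sum_{k\in\Omega}\sum_{l=1}^Lg_{k,l},
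\]
and we often drop the indices $k,l$. The constants $C,c$ may change from line to line.

\subsection{Organization}
Section~\ref{sec:pre} constructs the exposure of the masks and the associated martingales. Section~\ref{sec:proof} derives uniform bounds for $\A$ and then proves the four theorems. Section~\ref{sec:disc} discusses extensions and open questions. Two auxiliary lemmas are proved in Appendix~\ref{sec:app}.

\section{Preliminaries}\label{sec:pre}
After rescaling the masks we may assume $\nu=1$, so that $M\ge1$. Put
\[
b:=n/K,\qquad \vphi_j:=K^{-1/2}(f_k(j))_{k\in\Omega}\in\C^K,\qquad 1\le j\le n.
\]
The only properties of the DFT that we use are $|f_k(j)|=1$ and
\begin{equation}\label{eq:frame}
\norm{\vphi_j}=1,\qquad\sum_{j=1}^n\vphi_j\vphi_j^*\preceq b\,\mI .
\end{equation}

\subsection{Weights adapted to the detector}
The first lemma is deterministic. It sorts the coordinates into levels that are cheap to describe.

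\begin{lemma}\label{le:code}
Let $S=\lfloor\log_4(144n)\rfloor$. To every $\bm p\in[0,\infty)^n$ with $\sum_jp_j\le1$ one can attach levels $s(j)\in\{1,\dots,S\}$, $1\le j\le n$, and possibly empty words $\mathsf a_1,\dots,\mathsf a_S$ over a fixed alphabet of $8n$ letters, such that, with $t_j:=4^{-s(j)}$,
\begin{itemize}
\item[(i)] $\sum_jt_j\le b$ and $\sum_j(p_j/t_j)\vphi_j\vphi_j^*\preceq144\,\mI$;
\item[(ii)] the lengths of the words satisfy $\sum_s4^{-s}|\mathsf a_s|\le4$;
\item[(iii)] the set $J_s:=\{j:s(j)=s\}$ is determined by $\mathsf a_1,\dots,\mathsf a_s$, through a rule that does not depend on $\bm p$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{sec:app}.
\end{proof}

\subsection{Exposing the masks}\label{sec:expose}
Write $D=(d_l(j))_{l,j}$ for the array of masks. Let $\omega\ge1$, and let $\B$ be an event determined by $D$ with $\PP(\B)\ge e^{-\omega}$. For the rest of this section, and whenever its lemmas are applied, \emph{$D$ has the conditional law $\PP(\cdot\mid\B)$}. The symbol $\E$ refers to this law together with any auxiliary randomness.

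Let $\mW\in\C^{n\times q}$ be a random matrix with countably many values and $\normf{\mW}\le1$. It may depend on $D$ in any way. Fix $0<\eta\le1$ and set
\begin{equation}\label{eq:delta}
\delta:=\frac{\eta^{-2}qb+\log n+\omega}{L}.
\end{equation}

\begin{lemma}\label{le:expose}
There are a random matrix $\tW\in\C^{n\times q}$, a random ordering $j_1,\dots,j_n$ of $\{1,\dots,n\}$ and, for each $l$, a filtration $\F_{1,l}\subset\dots\subset\F_{n,l}$ with the following properties.
\begin{itemize}
\item[(a)] Given $(D,\mW)$, the entries of $\tW-\mW$ are independent and centered. Each column of $\tW-\mW$ has norm at most $\eta/\sqrt q$. In particular, $\normf{\tW}\le2$.
\item[(b)] The indices $j_1,\dots,j_i$, the rows $\tW_{j_1},\dots,\tW_{j_i}$ and the entries $d_l(j_1),\dots,d_l(j_{i-1})$ are $\F_{i,l}$-measurable.
\item[(c)] Consider the conditional law of $d_l(j_i)$ given $\F_{i,l}$. Let $\mu_{l,j_i}$ be its mean and $\gamma_{l,j_i}$ its total variation distance from the law of $d$. Put $\vmu_{k,l}=(\mu_{l,j}f_k(j))_{j=1}^n$. Then
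\begin{equation}\label{eq:tv}
\E\,\frac1L\sum_{l,j}\norm{\tW_j}^2\gamma_{l,j}^2\le C\delta .
\end{equation}
Moreover, if $\mN$ is any random matrix whose $j$th column has norm at most $2\norm{\tW_j}$ for $1\le j\le n$, then
\begin{equation}\label{eq:drift}
\E\Av\norm{\mN\vmu_{k,l}}^2\le C\delta .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: rounding.} Apply Lemma~\ref{le:code} to $p_j=\norm{\mW_j}^2$, and put $h_j=\eta\sqrt{t_j/(2qb)}$. Using fresh randomness, round the real and imaginary parts of the entries of $\mW_j$, independently and without bias, to adjacent points of $h_j\mathbb Z$. Call the result $\tW$. An entry in row $j$ moves by at most $\eta\sqrt{t_j/(qb)}$, so (a) follows from $\sum_jt_j\le b$. Also $\norm{\tW_j}^2\le2p_j+2t_j/b$. Hence Lemma~\ref{le:code}(i) and \eqref{eq:frame} give
\begin{equation}\label{eq:290}
\sum_j\frac{\norm{\tW_j}^2}{t_j}\vphi_j\vphi_j^*\preceq290\,\mI .
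\end{equation}

\emph{Step 2: messages.} The message $\mathsf m_s$ consists of the word $\mathsf a_s$, followed by the $2q|J_s|$ integers that are the real and imaginary parts of the entries of $\tW_j/h_j$, $j\in J_s$. By Lemma~\ref{le:code}(iii), the list $\mathsf m_{\le s}=(\mathsf m_1,\dots,\mathsf m_s)$ determines $J_1,\dots,J_s$ and the corresponding rows of $\tW$. Define the cost of $\mathsf m_s$ by
\[
\ell_s=\log2+|\mathsf a_s|\log(16n)+\sum_g(\log3+|g|\log2),
\]
where $g$ runs over the integers in $\mathsf m_s$. The numbers $\frac12(16n)^{-|\mathsf a|}$ sum to one over all words $\mathsf a$, and the numbers $\frac132^{-|g|}$ sum to one over $g\in\mathbb Z$. Since the words determine how many integers follow them,
\begin{equation}\label{eq:kraft}
\sum_{\text{values of }\mathsf m_{\le s}}e^{-(\ell_1+\dots+\ell_s)}\le1 .
\end{equation}
If $g$ comes from rounding a real number $x$ in row $j$, its cost is at most $3+|x|/h_j\le4+x^2/h_j^2$. By Lemma~\ref{le:code}(i) and (ii),
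\begin{equation}\label{eq:cost}
\begin{split}
\sum_s4^{-s}\ell_s&\le1+4\log(16n)+\sum_jt_j\Big(8q+\frac{p_j}{h_j^2}\Big)\\
&\le1+4\log(16n)+10\eta^{-2}qb .
\end{split}
\end{equation}

\emph{Step 3: filtrations.} Order the coordinates by increasing level, breaking ties by index. List the mask entries as
\[
d_1(j_1),\dots,d_L(j_1),\ d_1(j_2),\dots,d_L(j_2),\ \dots
\]
Let $\F_{i,l}$ be generated by the list $\mathsf m_{\le s(j_i)}$ and by the entries that precede $d_l(j_i)$. These $\sigma$-fields increase with $i$ and satisfy (b).

\emph{Step 4: entropy.} The messages are discrete. So, given any value of $\mathsf m_{\le s(j_i)}$ of positive probability, the law of $D$ is absolutely continuous with respect to the original product law. Therefore the conditional law of $d_l(j_i)$ given $\F_{i,l}$ has a density $\psi_{i,l}$ with respect to the law of $d$. This density depends on $\mathsf m_{\le s(j_i)}$ and on the preceding entries. We choose a version that is a probability density for all values of those entries.

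Fix $s$. A value $\mathsf z$ of $\mathsf m_{\le s}$ fixes the indices $j_i$ with $s(j_i)\le s$, their order, and the lists $\mathsf m_{\le s(j_i)}$. It thus defines a function of the masks alone,
\[
\Lambda_{\mathsf z}(D)=\prod_{i:\,s(j_i)\le s}\ \prod_{l=1}^L\psi_{i,l}(d_l(j_i)).
\]
Integrating out the entries from last to first shows that $\Lambda_{\mathsf z}$ has mean one under the original product law. Hence $\E\Lambda_{\mathsf z}(D)\le e^\omega$. Bounding one term of a sum by the whole sum and using \eqref{eq:kraft}, we obtain
\[
\E\big[e^{-(\ell_1+\dots+\ell_s)}\Lambda_{\mathsf m_{\le s}}(D)\big]\le e^\omega .
\]
By Jensen's inequality, $\E\log\Lambda_{\mathsf m_{\le s}}(D)\le\omega+\E(\ell_1+\dots+\ell_s)$.

The quantity $\E[\log\psi_{i,l}(d_l(j_i))\mid\F_{i,l}]$ is the relative entropy of the conditional law with respect to the law of $d$. By Pinsker's inequality it is at least $2\gamma_{l,j_i}^2$. Since $\{s(j_i)\le s\}\in\F_{i,l}$, it follows that
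\[
2\,\E\sum_{j:\,s(j)\le s}\ \sum_l\gamma_{l,j}^2\le\omega+\E(\ell_1+\dots+\ell_s).
\]
Multiply by $4^{-s}$ and sum over $1\le s\le S$. In view of \eqref{eq:cost}, this yields
\begin{equation}\label{eq:entropy}
2\,\E\sum_{l,j}t_j\gamma_{l,j}^2\le\omega+\frac43\,\E\sum_s4^{-s}\ell_s\le CL\delta .
\end{equation}

\emph{Step 5: proof of} (c). Testing \eqref{eq:290} on $\vphi_j$ gives $\norm{\tW_j}^2\le290t_j$, so \eqref{eq:tv} follows from \eqref{eq:entropy}. Next, \eqref{eq:290} says that the matrix with columns $\norm{\tW_j}t_j^{-1/2}\vphi_j$ has squared norm at most $290$. Applying this to each row of $\mN$, we get
\[
\begin{split}
\frac1K\sum_{k\in\Omega}\norm{\mN\vmu_{k,l}}^2
&=\sum_i\Big\|\sum_jN_{ij}\mu_{l,j}\vphi_j\Big\|_2^2\\
&\le290\sum_{j:\,\tW_j\ne\bm0}\frac{t_j|\mu_{l,j}|^2}{\norm{\tW_j}^2}\sum_i|N_{ij}|^2
\le1160\sum_jt_j|\mu_{l,j}|^2 .
\end{split}
\]
Since $|\mu_{l,j}|\le2M\gamma_{l,j}$, the bound \eqref{eq:drift} also follows from \eqref{eq:entropy}.
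\end{proof}

\subsection{Martingale estimates}
We keep the notation of Lemma~\ref{le:expose}. Put $\vxi_{k,l}=\va_{k,l}-\vmu_{k,l}$, and let $\kappa_{l,j_i}$ be the conditional variance of $d_l(j_i)$ given $\F_{i,l}$. For fixed $(k,l)$, the entries of $\vxi_{k,l}$, read in the order $j_1,\dots,j_n$, are martingale differences bounded by $2M$.

\begin{lemma}\label{le:mart}
There is a constant $\gamma_0>0$ with the following property. Fix $(k,l)$ and write $\vxi=\vxi_{k,l}$. Let $z_j\in\R$ and $\zeta_j\in\C$ be bounded random variables such that $z_{j_i},\zeta_{j_i}$ are $\F_{i,l}$-measurable. Let $\chi_{l,j}$ be the indicator of $\{\gamma_{l,j}\le\gamma_0\}$, and put
\[
\begin{split}
G_{k,l}&=\sum_j\Big[z_j\big(|\xi(j)|^2-\kappa_{l,j}\big)+2\re\big(\overline{\xi(j)}\zeta_j\big)\Big],\\
H_{k,l}&=\Big(\sum_j\chi_{l,j}\big(z_j^2+|\zeta_j|^2\big)\Big)^{1/2}.
\end{split}
\]
Then $\E G_{k,l}=0$, and $\E\min\{H_{k,l}^2,\lambda^2\}\le C\lambda\,\E|G_{k,l}|$ for every $\lambda>0$.
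\end{lemma}
\begin{proof}
See Appendix~\ref{sec:app}.
\end{proof}

The next lemma shows that quadratic measurements are close to such martingales.

\begin{lemma}\label{le:quad}
Let $q=2R$ and $\delta\le1$. Split $\tW=[\widetilde\mU,\widetilde\mV]$ into two blocks of $R$ columns, and put $\tZ=\widetilde\mU\widetilde\mV^*+\widetilde\mV\widetilde\mU^*$. Let $\mN$ agree with $\tZ$ at the positions $(j_i,j_{i'})$ with $i'<i$ and vanish elsewhere. Then \eqref{eq:drift} applies to $\mN$, and Lemma~\ref{le:mart} applies to $z_j=\widetilde Z_{jj}$ and $\zeta_j=\mN_j\vxi_{k,l}$. With this choice,
\[
\E\Av\big|\va_{k,l}^*\tZ\va_{k,l}-\tr(\tZ)-G_{k,l}\big|\le C\sqrt\delta .
\]
\end{lemma}

\begin{proof}
We have $\tZ=\tW\bm Q\tW^*$, where the unitary matrix $\bm Q$ swaps the two blocks. So $\widetilde Z_{jj'}$ depends only on $\tW_j$ and $\tW_{j'}$, and (b) gives the required measurability. Moreover, $|\widetilde Z_{jj}|\le\norm{\tW_j}^2$, and the $j$th row and column of $\tZ$ have norm at most $2\norm{\tW_j}$. Thus \eqref{eq:drift} applies to $\mN$.

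By orthogonality of martingale differences, $\E\norm{\tW^*\vxi}^2=\E\sum_j\norm{\tW_j}^2\kappa_{l,j}\le4M^2$. By \eqref{eq:drift}, $\E\Av\norm{\tW^*\vmu}^2\le C\delta$. The Cauchy--Schwarz inequality now gives
\[
\E\Av|\va^*\tZ\va-\vxi^*\tZ\vxi|\le\E\Av\Big[\norm{\tW^*\vmu}\big(2\norm{\tW^*\vxi}+\norm{\tW^*\vmu}\big)\Big]\le C\sqrt\delta .
\]
Since $\tZ=\diag(z_j)+\mN+\mN^*$, we have
\[
\vxi^*\tZ\vxi-\tr(\tZ)-G_{k,l}=\sum_jz_j(\kappa_{l,j}-1).
\]
Here $|\kappa_{l,j}-1|\le C\gamma_{l,j}$. Finally, $\E\frac1L\sum_{l,j}\norm{\tW_j}^2\gamma_{l,j}\le C\sqrt\delta$ by \eqref{eq:tv}, the bound $\normf{\tW}\le2$ and the Cauchy--Schwarz inequality.
\end{proof}

\section{Proof of Main Results}\label{sec:proof}
We first prove uniform bounds for linear and quadratic measurements. Each proof supposes that a failure event $\B$ has probability at least $e^{-\omega}$, conditions on $\B$ as in Section~\ref{sec:expose}, and reaches a contradiction. Failure always means that some point of a compact set satisfies a strict inequality between continuous functions. As a witness we take the first such point in a fixed countable dense subset. It is a measurable function of $D$ with countably many values.

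\begin{lemma}\label{le:linear}
There are constants $c_1,c_2\in(0,1)$ and $C_1$ such that the following holds. Let $0<\varepsilon\le1/2$, $\omega\ge1$ and $L\ge C_1\varepsilon^{-2}(b+\log n+\omega)$. With probability at least $1-4e^{-\omega}$, all unit vectors $\vu\in\C^n$ satisfy
\begin{itemize}
\item[(i)] $\big|\Av|\vu^*\va_{k,l}|^2-1\big|\le\varepsilon$;
\item[(ii)] $\Av|\vu^*\va_{k,l}|\ge c_1$;
\item[(iii)] $\frac1m\sum_{(k,l)\in T}|\vu^*\va_{k,l}|^2\le\varepsilon$ for every set $T$ with $|T|\le c_2\varepsilon^2m$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\B$ be the event that $\Av|\vu^*\va|^2>1+\varepsilon$ for some unit vector $\vu$. Apply Lemma~\ref{le:quad} with $\mW=[\vu,\vu]/\sqrt2$ and $\eta=1$. The two columns are rounded independently, so $\E[\tZ\mid D]=\vu\vu^*$. Since $\E G_{k,l}=0$,
\[
\varepsilon\le\big|\E\Av|\vu^*\va|^2-1\big|=\big|\E\Av\big(\va^*\tZ\va-\tr(\tZ)-G\big)\big|\le C\sqrt\delta .
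\]
This is false for large $C_1$, so $\PP(\B)<e^{-\omega}$. The same argument applies to the event that $\Av|\vu^*\va|^2<1-\varepsilon$ for some $\vu$.

(ii) Let $\B$ be the event that (i) holds and (ii) fails, with witness $\vu$. Apply Lemma~\ref{le:expose} to $\mW=\vu$ with a constant $\eta\le1/2$ chosen below, and write $\tu=\tW$. In Lemma~\ref{le:mart} take $z_j=0$ and $\zeta_j=\widetilde u(j)$. Then $G=2\re(\vxi^*\tu)$ and $H\le2$. For small $\delta$, \eqref{eq:tv} gives
\[
\E\Av H^2\ge(1-\eta)^2-C\gamma_0^{-2}\delta\ge1/8 .
\]
With $\lambda=2$ we get $\E\Av|\tu^*\vxi|\ge c'$, where $c'\in(0,1]$ does not depend on $\eta$ or $c_1$. On the other hand, (i) applied to $\tu-\vu$ and \eqref{eq:drift} give
\[
\E\Av|\tu^*\vxi|\le c_1+\sqrt2\,\eta+C\sqrt\delta .
\]
For $c_1=\eta=c'/4$ and large $C_1$, the two bounds contradict each other.

(iii) Let $\B$ be the event that (iii) fails, with witness $(\vu,T)$. Take $\mW=\vu$ and $\eta=1$. The martingale $\tu^*\vxi$ has square function at most $4M$. So $\E|\tu^*\vxi|^4\le C$, by Burkholder's inequality \eqref{eq:burk} applied to its real and imaginary parts. Jensen's inequality given $D$, the Cauchy--Schwarz inequality and \eqref{eq:drift} yield
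\[
\begin{split}
\varepsilon\le\E\Av\bm1_T|\tu^*\va|^2&\le2\E\Av\bm1_T|\tu^*\vxi|^2+2\E\Av|\tu^*\vmu|^2\\
&\le C\sqrt{c_2}\,\varepsilon+C\delta .
\end{split}
\]
This is false for small $c_2$ and large $C_1$.
\end{proof}

By the spectral decomposition, Lemma~\ref{le:linear}(i) implies
\begin{equation}\label{eq:trace}
|\tr(\mZ)|\le\frac1m\normone{\A(\mZ)}+\varepsilon\normn{\mZ}\qquad\text{for all Hermitian }\mZ .
\end{equation}
The following proposition is the central estimate. Its constant $c_*$ does not depend on $\rho$.

\begin{proposition}\label{pr:key}
There are constants $c_*$ and $C_2$ such that the following holds. Let $0<\rho\le1$, $\omega\ge1$ and
\[
L\ge C_2\rho^{-2}\big(\rho^{-2}b+\log n+\omega\big).
\]
With probability at least $1-5e^{-\omega}$, inequality \eqref{eq:trace} holds with $\varepsilon=1/2$, and
\[
\frac1m\normone{\A(\mZ)}\ge c_*\normf{\mZ}\qquad\text{for all Hermitian $\mZ$ with }\normf{\mZ}\ge\rho\normn{\mZ}.
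\]
\end{proposition}

\begin{proof}
Let $\varepsilon=\theta\rho$, where the constant $\theta\le1/2$ is chosen at the end, and let $R=\lceil\varepsilon^{-2}\rceil$. Take $C_2$ so large, depending on $\theta$, that Lemma~\ref{le:linear} applies and that \eqref{eq:delta}, with $q=2R$ and $\eta=1$, gives $\delta\le\varepsilon^2$. The constants $C$ below do not depend on $\theta$ or $c_*$.

Let $\B$ be the event that the conclusions of Lemma~\ref{le:linear} hold and that some Hermitian $\mZ$ satisfies
\begin{equation}\label{eq:bad}
\normf{\mZ}=\rho,\qquad\normn{\mZ}\le1,\qquad\Av|\va^*\mZ\va|<c_*\rho .
\end{equation}
By homogeneity it suffices to show $\PP(\B)<e^{-\omega}$. Suppose otherwise, condition on $\B$, and let $\mZ$ be the witness.

\emph{Step 1: approximation of the witness.} Write $\mZ=\sum_i\lambda_i\bm g_i\bm g_i^*$ with orthonormal $\bm g_i$. With independent random signs $\epsilon_i$, put
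\[
\vu=\sum_i\epsilon_i|\lambda_i|^{1/2}\bm g_i,\qquad\vv=\sum_i\epsilon_i\,\mathrm{sgn}(\lambda_i)|\lambda_i|^{1/2}\bm g_i .
\]
Both vectors have norm at most one, and $\E[\vu\vv^*\mid D]=\mZ$. Given $D$, the fourth moments of $|\va^*\vu|$ and $|\va^*\vv|$ are at most $3(\va^*|\mZ|\va)^2$. Take $R$ conditionally independent copies of the pair $(\vu,\vv)$, divide them by $\sqrt{2R}$, and use them as the columns of $\mU$ and $\mV$. Put $\mW=[\mU,\mV]$ and $\mZ'=\mU\mV^*+\mV\mU^*$. Then $\normf{\mW}\le1$. Let $\tZ$, $\mN$, $z_j$, $G$ and $H$ be given by Lemmas~\ref{le:expose}--\ref{le:quad} with $\eta=1$.

The matrix $\mZ'-\mZ$ given $D$, and the matrix $\tZ-\mZ'$ given $(D,\mW)$, are sums of $R$ independent centered matrices of nuclear norm at most $5/R$. Hence $\E[\tZ\mid D]=\mZ$ and
\begin{equation}\label{eq:approxF}
\E\normf{\tZ-\mZ}^2+\E|\tr(\tZ-\mZ)|^2\le C/R\le C\varepsilon^2 .
\end{equation}
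For each $\va=\va_{k,l}$, the fourth moment bound gives
\[
\E\big[|\va^*(\mZ'-\mZ)\va|\,\big|\,D\big]\le\sqrt{3/R}\ \va^*|\mZ|\va .
\]
Given $(D,\mW)$, the $2R$ entries of $\tW^*\va$ are independent, have mean $\mW^*\va$, and have variances at most $\varsigma:=M^2/(2R)$. A product of two independent variables with means $x,x'$ and variances at most $\varsigma$ has variance at most $\varsigma(|x|^2+|x'|^2)+\varsigma^2$. Therefore
\[
\E\big[|\va^*(\tZ-\mZ')\va|^2\,\big|\,D,\mW\big]\le4\big(\varsigma\norm{\mW^*\va}^2+R\varsigma^2\big).
\]
By Lemma~\ref{le:linear}(i), both $\Av\va^*|\mZ|\va$ and $\Av\norm{\mW^*\va}^2$ are at most $2$. We conclude that
\begin{equation}\label{eq:approxA}
\E\Av|\va^*(\tZ-\mZ)\va|\le C\varepsilon .
\end{equation}

\emph{Step 2: an upper bound for $G$.} By \eqref{eq:trace} and \eqref{eq:bad}, $|\tr(\mZ)|\le c_*\rho+\varepsilon$. Combining this with Lemma~\ref{le:quad} and \eqref{eq:bad}--\eqref{eq:approxA}, we obtain
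\begin{equation}\label{eq:Gup}
\E\Av|G|\le2c_*\rho+C\varepsilon .
\end{equation}

\emph{Step 3: a lower bound for $G$.} Define
\[
\alpha_j=\big(z_j^2+\norm{\mN_j}^2\big)^{1/2},\qquad Y_j(k,l)=\big(z_j^2+|\mN_j\va_{k,l}|^2\big)^{1/2},
\]
and $H'_{k,l}=(\sum_j\chi_{l,j}Y_j(k,l)^2)^{1/2}$. Then $\alpha_j\le2\norm{\tW_j}$ and
\[
\tfrac12\normf{\tZ}^2\le\sum_j\alpha_j^2\le\normf{\tZ}^2 .
\]
Also $|H-H'|\le\norm{\mN\vmu}$, so $\E\Av|H-H'|^2\le C\varepsilon^2$ by \eqref{eq:drift}.

On $\B$, Lemma~\ref{le:linear} holds for all vectors, and in particular for the rows of $\mN$. Together with Minkowski's inequality, it gives $\Av Y_j\ge c_1\alpha_j$ and $\Av Y_j^2\le2\alpha_j^2$. Let $\beta_j$ be the fraction of indices $l$ with $\chi_{l,j}=0$. By the Cauchy--Schwarz inequality,
\[
c_1\alpha_j\le\Av(\chi_{l,j}Y_j)+\sqrt{2\beta_j}\,\alpha_j .
\]
Using Minkowski's inequality again, we find
\[
\Av H'\ge\Big(\sum_j\big(\Av\chi_{l,j}Y_j\big)^2\Big)^{1/2}\ge\frac{c_1}{\sqrt2}\normf{\tZ}-\Big(2\sum_j\beta_j\alpha_j^2\Big)^{1/2}.
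\]
Since $\beta_j\le\gamma_0^{-2}L^{-1}\sum_l\gamma_{l,j}^2$, inequality \eqref{eq:tv} gives $\E\sum_j\beta_j\alpha_j^2\le C\varepsilon^2$. We also have $\Av(H')^2\le2\normf{\tZ}^2$. By unbiasedness and \eqref{eq:approxF}, $\E\normf{\tZ}\ge\rho$ and $\E\normf{\tZ}^2\le\rho^2+C\varepsilon^2$. For small $\theta$, it follows that
\[
\E\Av H\ge\frac{c_1\rho}{\sqrt2}-C\varepsilon\ge\frac{c_1\rho}2,\qquad\E\Av H^2\le4\rho^2+C\varepsilon^2\le5\rho^2 .
\]
Regard $(k,l)$ as an independent uniformly random index. By the Paley--Zygmund inequality, $H\ge c_1\rho/4$ with probability at least $c_1^2/80$. Lemma~\ref{le:mart} with $\lambda=\rho$ now yields
\[
\E\Av|G|\ge\frac1{C\rho}\,\E\Av\min\{H^2,\rho^2\}\ge c''\rho,
\]
where $c''$ does not depend on $\theta$ or $c_*$. For $c_*=c''/4$ and small $\theta$, this contradicts \eqref{eq:Gup}.
\end{proof}

\subsection{Proof of Theorems \ref{th:main} and \ref{th:rank}}
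\begin{proof}[Proof of Theorem \ref{th:rank}]
Apply Proposition~\ref{pr:key} with $\rho=1/(5\sqrt r)$ and $\omega=L/(50C_2r)$. For large $C_0$ its hypothesis holds and $\omega\ge4$. The failure probability is then at most $5e^{-\omega}\le e^{-\omega/2}$.

Let $\mZ=\mX-\mX_0$ and $\beta=\normone{\A(\mZ)}/m$. Since $-\mZ\preceq\mX_0$, Weyl's monotonicity theorem shows that the $i$th largest eigenvalue of $\mZ_-$ is at most that of $\mX_0$. The $r$ largest eigenvalues of $\mZ_-$ sum to at most $\sqrt r\normf{\mZ}$. Therefore
\[
\tr(\mZ_-)\le\sqrt r\normf{\mZ}+e_r(\mX_0).
\]
From $\normn{\mZ}=\tr(\mZ)+2\tr(\mZ_-)$ and \eqref{eq:trace} with $\varepsilon=1/2$, we get
\begin{equation}\label{eq:cone}
\normn{\mZ}\le2\beta+4\sqrt r\normf{\mZ}+4e_r(\mX_0).
\end{equation}
If $\normn{\mZ}\le5\sqrt r\normf{\mZ}$, Proposition~\ref{pr:key} gives $\normf{\mZ}\le\beta/c_*$. Otherwise \eqref{eq:cone} gives $\sqrt r\normf{\mZ}\le2\beta+4e_r(\mX_0)$. In both cases $\normf{\mZ}\le C(\beta+e_r(\mX_0)/\sqrt r)$. Substituting this into \eqref{eq:cone} bounds the nuclear norm.
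\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
For every feasible $\mX$,
\[
\frac1m\normone{\A(\mX-\mX_0)}\le\frac1{\sqrt m}\norm{\A(\mX-\mX_0)}\le\frac{2\tau}{\sqrt m}.
\]
Since $e_1(\mX_0)=0$, Theorem~\ref{th:rank} with $r=1$ gives $\normn{\mX-\mX_0}\le C\tau/\sqrt m$. As $\mX_0$ is feasible, a solution also satisfies $\normn{\hat\mX-\mX_0}\le\tr(\hat\mX)+\tr(\mX_0)\le2\norm{\vx_0}^2$.
\end{proof}

\subsection{Proof of Theorem \ref{th:outlier}}
\begin{proof}
Let $\mZ=\hat\mX-\vx_0\vx_0^*$. Theorem~\ref{th:rank} with $r=1$ gives $\normn{\mZ}\le C_3\normone{\A(\mZ)}/m$ for a constant $C_3\ge1$. Apply Lemma~\ref{le:linear}(iii) with $\varepsilon=1/(4C_3)$ and with $\omega$ a small multiple of $L$. After adjusting $C_0$ and $c_0$, both conclusions hold with probability at least $1-e^{-c_0L}$.

Let $|T|\le c_2\varepsilon^2m$, and let a subscript denote restriction to a set of measurements. The spectral decomposition of $\mZ$ gives $\normone{\A(\mZ)_T}\le\varepsilon m\normn{\mZ}$. By optimality, $\normone{\A(\mZ)-\vw}\le\normone{\vw}$, which implies
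\[
\normone{\A(\mZ)_{T^c}}\le\normone{\A(\mZ)_T}+2\normone{\vw_{T^c}}.
\]
Consequently $\normn{\mZ}\le\frac12\normn{\mZ}+2C_3\normone{\vw_{T^c}}/m$, and the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}
\begin{proof}
(i) The case $\vx_0=\bm0$ is trivial, so by scaling let $\norm{\vx_0}=1$ and $\nu=1$. Assumption~\ref{as:mask} gives $\E|\va_{k,l}^*\vx_0|^4=2$ and $\E|\va_{k,l}^*\vx_0|^8\le C$. Thus the $L$ independent variables $K^{-1}\sum_k|\va_{k,l}^*\vx_0|^4$ have mean $2$ and bounded variance. By Chebyshev's inequality, $\norm{\A(\mX_0)}\le2\sqrt m$ with probability at least $1-C/L$. On this event, $(1-\theta)\mX_0$ is feasible for $\theta=\min\{1,\tau/(2\sqrt m)\}$. Hence
\[
\normf{\hat\mX-\mX_0}\ge1-\vx_0^*\hat\mX\vx_0\ge1-\tr(\hat\mX)\ge\theta .
\]

(ii) Let $\mX,\mX'\succeq\bm0$ have rank at most $r$. Applying the estimators to the midpoint of $\A(\mX)$ and $\A(\mX')$ shows that
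\begin{equation}\label{eq:lip}
\normf{\mX-\mX'}\le B\norm{\A(\mX-\mX')}/\sqrt m .
\end{equation}
So $\A$ is injective on the positive semidefinite matrices of rank $r$. These form a manifold of real dimension $2nr-r^2\ge nr$. By invariance of domain, $m\ge nr$, that is, $L\ge rn/K$.

For the logarithmic term we use a volume argument, as in lower bounds for sparse recovery \cite{DIPW}. Fix $r$ disjoint blocks of $q=\lfloor n/r\rfloor$ coordinates. For each of the $q^r$ sets $J$ consisting of one coordinate from each block, put
\[
\mX_J=r^{-1/2}\diag(\bm1_J),\qquad\bm g(J)=(rL)^{-1/2}\Big(\sum_{j\in J}|d_l(j)|^2\Big)_{l=1}^L\in\R^L .
\]
Then $\norm{\bm g(J)-\bm g(J')}=\norm{\A(\mX_J-\mX_{J'})}/\sqrt m$. For uniformly random $J$, independence across the blocks gives $\E\norm{\bm g(J)-\E\bm g(J)}^2\le M^4/4$. So at least half of the sets $J$ are mapped into one ball of radius $M^2$. Cover it by at most $(1+4BM^2)^L$ balls of radius $1/(2B)$.

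If $\bm g(J)$ and $\bm g(J')$ lie in the same small ball, then $\normf{\mX_J-\mX_{J'}}\le1$ by \eqref{eq:lip}, so $J$ and $J'$ differ in at most $r/2$ blocks. Each small ball thus accounts for at most $2^rq^{r/2}$ sets, and
\[
(1+4BM^2)^L\ge2^{-r-1}q^{r/2}\ge(q/16)^{r/2}.
\]
Since $n/r\le2q$ and $r\le rn/K\le L$, we obtain
\[
r\log(n/r)\le L\big(2\log(1+4BM^2)+\log32\big).
\]
Adding the two bounds completes the proof.
\end{proof}

\section{Discussions}\label{sec:disc}
For every set of observed frequencies, we have determined up to constants how many random masks PhaseLift needs for uniformly stable recovery, and how large its error is under adversarial noise.

The proofs use the DFT only through $|f_k(j)|=1$ and \eqref{eq:frame}. Theorems~\ref{th:main}, \ref{th:rank} and~\ref{th:outlier} therefore hold for any $K$ vectors $\vf_k$ with unimodular entries, with $n/K$ replaced by $K^{-1}\norm{\sum_k\vf_k\vf_k^*}$. This includes multidimensional Fourier transforms, Hadamard transforms and frequencies off the grid.

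Some questions are not settled here. First, we do not know whether the term $r^2n/K$ in Theorem~\ref{th:rank} can be lowered to $rn/K$. Second, Lemma~\ref{le:code} uses that all patterns are observed on the same set $\Omega$, and it would be useful to let this set vary with the mask. Finally, our bounds concern worst-case noise and do not exploit the averaging that occurs when the noise is independent and centered.

\appendix
\section{Proof of auxiliary lemmas}\label{sec:app}

\begin{proof}[Proof of Lemma \ref{le:code}]
Put $p_j'=(p_j+1/n)/(1+\sum_ip_i)$. These numbers sum to one, and $p_j'\ge\frac12\max\{p_j,1/n\}$.

\emph{Step 1: an extremal matrix.} We maximize a logarithmic potential, a device familiar from the complex plank problem \cite{OM}. For $\mP\in\C^{K\times2}$, let
\[
\Phi(\mP)=\sum_jp_j'\log\norm{\mP^*\vphi_j}^2-\normf{\mP}^2\in[-\infty,\infty).
\]
This function is upper semicontinuous, is finite somewhere, and tends to $-\infty$ at infinity. Let $\mP$ be a maximizer. Then $\mP^*\vphi_j\ne\bm0$ for all $j$, and comparison with multiples of $\mP$ shows that $\normf{\mP}=1$.

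Fix a unit vector $\bm h\in\C^K$. The function $\bm z\mapsto\Phi(\mP+\bm h\bm z^*)$ on $\C^2=\R^4$ is smooth near $\bm0$ and maximal there, so its Laplacian at $\bm0$ is not positive. We have $(\mP+\bm h\bm z^*)^*\vphi_j=\mP^*\vphi_j+(\bm h^*\vphi_j)\bm z$. On $\R^4$, the Laplacian of $\log\norm{\bm z}^2$ is $4/\norm{\bm z}^2$, and that of $\norm{\bm z}^2$ is $8$. Therefore
\begin{equation}\label{eq:lap}
\sum_jp_j'\frac{|\bm h^*\vphi_j|^2}{\norm{\mP^*\vphi_j}^2}\le2\qquad\text{for all unit vectors }\bm h .
\end{equation}
Taking $\bm h=\vphi_j$ gives $\norm{\mP^*\vphi_j}^2\ge p_j'/2\ge1/(4n)$.

\emph{Step 2: the words.} We describe $\mP$ by a quantized form of matching pursuit. Let $\Theta\subset\C^2$ consist of the eight signed coordinate vectors of $\R^4$. The alphabet is $\{1,\dots,n\}\times\Theta$. Start from the residual $\bm E=\mP$ and run stages $s=1,2,\dots$.

In stage $s$, repeat the following as long as some $j$ has $\norm{\bm E^*\vphi_j}>2^{-s}$. Choose $\bm\theta\in\Theta$ with $\re(\bm\theta^*\bm E^*\vphi_j)>2^{-s-1}$, append the letter $(j,\bm\theta)$ to $\mathsf a_s$, and replace $\bm E$ by $\bm E-2^{-s-1}\vphi_j\bm\theta^*$. This lowers $\normf{\bm E}^2$ by
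\[
2^{-s}\re(\bm\theta^*\bm E^*\vphi_j)-4^{-s-1}>4^{-s-1}.
\]
Since $\normf{\mP}=1$, every stage terminates and (ii) holds.

\emph{Step 3: the levels.} Let $\mP^{(s)}=\mP-\bm E$ at the end of stage $s$, and let $\mP^{(0)}=\bm0$. The matrix $\mP^{(s)}$ is determined by $\mathsf a_1,\dots,\mathsf a_s$, and
\[
\norm{(\mP-\mP^{(s)})^*\vphi_j}\le2^{-s}\qquad\text{for all $j$ and all }s\ge0 .
\]
Let $s(j)$ be the least $s\ge1$ with $\norm{(\mP^{(s)})^*\vphi_j}\ge2^{1-s}$. It exists because $\mP^*\vphi_j\ne\bm0$, and this definition gives (iii). Using the last display at $s=s(j)$ and at $s=s(j)-1$, we find
\[
t_j\le\norm{\mP^*\vphi_j}^2\le36\,t_j .
\]
The upper bound gives $4^{s(j)}\le144n$, so $s(j)\le S$ and the later words can be discarded. Together with \eqref{eq:lap} and $p_j\le2p_j'$, it also gives the matrix inequality in (i). The lower bound and \eqref{eq:frame} give $\sum_jt_j\le b\normf{\mP}^2=b$.
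\end{proof}

We use the following inequalities of Burkholder \cite[Theorems~3.1 and~3.2]{Bur}. If $\Delta_1,\dots,\Delta_n$ are real martingale differences with sum $G$ and square function $\mathcal S=(\sum_i\Delta_i^2)^{1/2}$, then
\begin{equation}\label{eq:burk}
t\,\PP(\mathcal S>t)\le3\,\E|G|\quad(t>0),\qquad\E G^4\le C\,\E\mathcal S^4,
\end{equation}
with an absolute constant $C$.

\begin{proof}[Proof of Lemma \ref{le:mart}]
Let $\Delta_i$ be the summand of $G=G_{k,l}$ with $j=j_i$. Then $\E[\Delta_i\mid\F_{i,l}]=0$, and $\Delta_i$ is $\F_{i+1,l}$-measurable for $i<n$. In particular, $\E G=0$. Write $z=z_{j_i}$ and $\zeta=\overline{f_k(j_i)}\zeta_{j_i}$. Since $|\xi(j_i)|\le2M$ and $M\ge1$,
\[
|\Delta_i|\le6M^2(z^2+|\zeta|^2)^{1/2}.
\]
The conditional variance $\E[\Delta_i^2\mid\F_{i,l}]$ is a quadratic form in $(z,\zeta)\in\R\times\C$. Its coefficients are fixed polynomials in the conditional moments, of order at most four, of the real and imaginary parts of $d_l(j_i)$. For the law of $d$ itself, the form equals $z^2+2|\zeta|^2$ by Assumption~\ref{as:mask}. Each conditional moment differs from the corresponding moment of $d$ by at most $C\gamma_{l,j_i}$. So, for a small enough constant $\gamma_0$,
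\[
\E[\Delta_i^2\mid\F_{i,l}]\ge\tfrac12\sigma_i^2,\qquad\text{where }\sigma_i^2:=\chi_{l,j_i}(z^2+|\zeta|^2).
\]
Choose $\F_{i,l}$-measurable $\theta_i\in[0,1]$, with $\theta_i=0$ when $\sigma_i=0$, such that
\[
\sum_{i'\le i}\theta_{i'}\sigma_{i'}^2=\min\Big\{\sum_{i'\le i}\sigma_{i'}^2,\ \lambda^2\Big\}\qquad\text{for all }i .
\]
Then $\sum_i\theta_i\Delta_i^2\le\min\{\mathcal S^2,(6M^2\lambda)^2\}$. By \eqref{eq:burk}, applied on the conditioned space,
\[
\tfrac12\E\min\{H_{k,l}^2,\lambda^2\}\le\E\sum_i\theta_i\Delta_i^2\le\int_0^{6M^2\lambda}2t\,\PP(\mathcal S>t)\,dt\le36M^2\lambda\,\E|G| .\qedhere
\]
\end{proof}

\end{document}
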